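# The Minimax Regret of Fairness-aware Online Price Discrimination at Every Fairness Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices one product for two customer groups over $T$ periods without knowing their nonparametric demand functions. With probability at least $1-\delta$, the two prices must never differ by more than $\lambda$ times the gap between the unconstrained optimal prices. Chen, Lyu, Zhang and Zhou proved a regret bound of $O(T^{4/5}\log^2T)$ and a lower bound of $\Omega(T^{4/5})$ for $\lambda$ bounded away from $0$ and $1$. They asked for the tight regret near these endpoints. Under their assumptions, we determine the minimax regret up to constant factors, simultaneously in $T$, $\lambda$ and $\delta$. With $L=\min\{T,\ln(1/\delta)\}$, it is of order
$$T^{3/5}+\lambda T^{3/5}L^{2/5}+\min\big\{\lambda(1-\lambda)T,\ (\lambda T)^{4/5}((1-\lambda)L)^{1/5}\big\}.$$
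For fixed $\lambda\in(0,1)$ and $\delta=1/T$, this is $T^{4/5}\log^{1/5}T$. For constant $\delta$, it is $T^{3/5}$ at both endpoints. We also find the exact rate near $\lambda=1$ for smooth revenue functions.

## 1. Introduction

Online sellers can quote different prices to different customer groups, but regulators and customers tolerate only so much disparity. Cohen, Elmachtoub and Lei (2022) measure this disparity against what an unregulated seller would do. If $p_1^\sharp$ and $p_2^\sharp$ are the unconstrained optimal prices of two groups, their *price fairness* constraint requires
$$|p_1^{(t)}-p_2^{(t)}|\le\lambda\,|p_1^\sharp-p_2^\sharp| \tag{1}$$
in each period $t$. At $\lambda=0$ the seller must post a single price. At $\lambda=1$ the optimal prices are allowed, but no experiment may use a wider gap than theirs.

When demand is unknown, so is the right side of (1). Chen, Lyu, Zhang and Zhou (2026), henceforth CLZZ, showed that learning it raises the regret to $\tilde\Theta(T^{4/5})$. Their policy is fair with probability $1-O(1/T)$ and has regret $O(T^{4/5}\log^2T)$. Their lower bound, for policies that are fair with probability $0.9$, is $\Omega(\epsilon^2T^{4/5})$ when $\lambda\in(\epsilon,1-\epsilon)$ and $T$ is large in terms of $\epsilon$. They left open the tight regret for $\lambda$ close to $0$ or $1$.

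This paper answers that question and closes the logarithmic gap. Let $\delta\in[0,0.1]$ be the permitted probability of ever violating (1), and write
$$\eta=1-\lambda,\qquad L=\min\{T,\ln(1/\delta)\}.$$
We prove that, for all $T\ge1$ and $\lambda\in[0,1]$, the minimax regret is of order
$$\Phi(T,\lambda,\delta):=T^{3/5}+\lambda T^{3/5}L^{2/5}+\min\big\{\lambda\eta T,\ (\lambda T)^{4/5}(\eta L)^{1/5}\big\}. \tag{2}$$
The upper bound (Theorem 3) holds under the demand assumptions of CLZZ. The lower bound (Theorem 4) uses the same normalization as theirs, with prices in $[1,2]$ and zero cost.

### 1.1. Comparison with the Earlier Bounds

**A fixed fairness level.** For fixed $\lambda\in(0,1)$, the rate is $T^{4/5}L^{1/5}$. At $\delta=1/T$, this replaces the factor $\log^2T$ of CLZZ by $\log^{1/5}T$, and the new factor is necessary. At $\delta=0.1$ no logarithm is needed.

**Fairness levels near the endpoints.** For constant $\delta$ there are four regimes.

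| Fairness level | Order of the minimax regret |
|---|---|
| $0\le\lambda\le T^{-1/4}$ | $T^{3/5}$ |
| $T^{-1/4}\le\lambda\le1-T^{-1/4}$ | $\lambda^{4/5}(1-\lambda)^{1/5}T^{4/5}$ |
| $T^{-2/5}\le1-\lambda\le T^{-1/4}$ | $(1-\lambda)T$ |
| $0\le 1-\lambda\le T^{-2/5}$ | $T^{3/5}$ |

CLZZ mention $\sqrt T$-regret algorithms for $\lambda=0$. The first row shows that such a rate needs assumptions beyond theirs.

### 1.2. Technical Contributions

**Technical Contribution I.** We design a search in which the two groups share one price interval until the data order their optimal prices. Afterwards, every inconclusive comparison moves a group toward the other. An interval may then lose the optimal price, but it retains a nearly optimal one, and the distance between the intervals remains a valid lower bound on $|p_1^\sharp-p_2^\sharp|$. The seller can therefore discriminate safely while exploring.

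**Technical Contribution II.** At a fixed price gap, total revenue can be both multimodal and nonsmooth. We show that it is within $O(m^{-2})$ of a concave function on each of $m$ suitably chosen cells. From this we obtain $O(T^{3/5})$ regret with no logarithmic factor.

**Technical Contribution III.** A single family of instance pairs gives the sharp dependence on both $\lambda$ and $\delta$. A second family shows that the term $T^{3/5}$ is unavoidable even when the permitted gap is known.

Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 give the upper and lower bounds, and Section 6 interprets them. Section 7 treats smooth revenues and Section 8 concludes. The proofs are in the supplementary materials.

## 2. Related Works

**Dynamic Pricing.** For one group whose revenue is strongly concave in demand, regret of order $\sqrt T$ is attainable (Wang, Deng and Ye 2014; Lei, Jasin and Sinha 2014). The exponent $3/5$ is known for multimodal revenue with two derivatives (Wang, Chen and Simchi-Levi 2021). That upper bound does not apply here because our demands may have kinks. Chen, Jin, Lu and Zhang (2025) obtain $\tilde\Theta(T^{3/5})$ in a different model, where one item is offered at a uniform price to two buyers with monotone hazard rates.

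Our quartile comparisons follow Agarwal et al. (2013). Carpentier et al. (2026) remove the logarithms from the *simple* regret of one-dimensional convex optimization. Two devices in our proofs also appear in theirs: demanding higher confidence at coarser scales, and tracking the value lost when an interval is cut. We use the MOSS algorithm of Audibert and Bubeck (2009) as a subroutine. Our lower bounds use the standard hidden-bump argument (Kleinberg 2004) and change of measure at a stopping time (see Kaufmann, Cappé and Garivier 2016).

**Fairness.** Cohen, Miao and Wang (2021) study parametric demand with a known bound on the price gap. Other constraints and contextual models are treated by Xu, Qiao and Wang (2023), Chen, Simchi-Levi and Wang (2023), and Liu and Sun (2025). Salem, Gupta and Kamble (2021) study fairness across time, which also forces a learner to approach an optimum from one side.

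For constraint (1), we know of no bounds better than those of CLZZ. We take three ideas from them: estimating the gap before optimizing at a fixed gap, the fact that (1) is tight at the optimum, and the use of two instances that differ near one unconstrained optimal price.

## 3. Problem Formulation

In period $t=1,\dots,T$, the seller offers a price $p_i^{(t)}\in[\underline p,\overline p]$ to group $i\in\{1,2\}$ and observes a demand in $[0,1]$. Given the past and the current prices, this demand has mean $d_i(p_i^{(t)})$. The expected revenue from group $i$ is $R_i(p)=(p-c)d_i(p)$, where $c\ge0$ is the unit cost.

We assume $c\le\underline p<\overline p$. This loses nothing when $c<\overline p$, since raising below-cost prices to $c$ increases revenue and does not widen the gap. The following assumptions are those of CLZZ.

**Assumption 1.** There are known constants $K\ge1$ and $C>0$ such that, for each $i$:

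(a) $d_i$ is decreasing, and $|p-p'|/K\le|d_i(p)-d_i(p')|\le K|p-p'|$ for all $p,p'$.

(b) The revenue as a function of demand, $\tilde R_i=R_i\circ d_i^{-1}$, is strongly concave. That is, for $d,d'$ in the range of $d_i$ and $s\in[0,1]$,
$$\tilde R_i(sd+(1-s)d')\ge s\tilde R_i(d)+(1-s)\tilde R_i(d')+\tfrac C2s(1-s)(d-d')^2.$$

Let $p_i^\sharp$ maximize $R_i$, and put $\Delta=p_2^\sharp-p_1^\sharp$. A price pair is *fair* if $|p_2-p_1|\le\lambda|\Delta|$. Let $\mathrm{OPT}$ be the largest total revenue of a fair pair. A policy is *$\delta$-fair* if, on every instance, all $T$ of its pairs are fair with probability at least $1-\delta$. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-R_1(p_1^{(t)})-R_2(p_2^{(t)})\big)^+.$$

**Remark 1.** The positive part matters only in unfair periods. Without it, a policy could ignore (1) with probability $\delta$ and earn a credit of order $\delta T$. CLZZ omit it from their definition, although their lower-bound proof treats each period's regret as nonnegative. For a $\delta$-fair policy, the signed regret lies between $\mathrm{Reg}_T-2(\overline p-c)\delta T$ and $\mathrm{Reg}_T$. Thus our upper bounds always hold for the signed regret, and so do our lower bounds when $\delta\le1/T$ and $T$ is large.

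We write
$$W=\overline p-\underline p,\qquad B=\overline p-c,\qquad H=1+BK,\qquad \mu=C/(2K^2).$$
For $|\xi|\le W$, let $\Psi(\xi)$ be the largest total revenue of a pair with $p_2-p_1=\xi$. Constants in $O(\cdot)$ may depend on $\underline p,\overline p,c,K,C$, but never on $T$, $\lambda$ or $\delta$.

## 4. Dynamic Pricing Policy under Price Fairness

The policy has two subroutines. InwardSearch learns a safe price gap, and FixedGapSearch optimizes revenue at a given gap. Each stops when the horizon ends.

> **Algorithm 1: Main policy**
>
> 1. If $\ln(1/\delta)\le\lambda\eta^4T$, run InwardSearch with $\epsilon=(\eta L/(\lambda T))^{1/5}$ until the start of its round $r_0$. Then run FixedGapSearch with $\xi=\lambda g_{r_0}$.
> 2. Otherwise, if $\lambda>1/2$ and $\ln(1/\delta)\le T$, run InwardSearch with $\epsilon=(L/T)^{1/5}$ for the whole horizon.
> 3. In all other cases, run FixedGapSearch with $\xi=0$.

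**The InwardSearch subroutine.** Given $\epsilon\in(0,1]$, let $\rho=3/4$ and let $r_0\ge0$ be the least integer with $\rho^{r_0}\le\epsilon$. For $r\ge0$, define
$$w_r=W\rho^r,\qquad \tau_r=\begin{cases}\mu w_r^2/72,&r\le r_0,\\ \tau_{r_0}\,\rho^{(r-r_0)/4},&r>r_0,\end{cases}$$
$$\ell_r=L+|r-r_0|+4,\qquad n_r=\lceil2B^2\ell_r/\tau_r^2\rceil.$$
Up to round $r_0$, the tolerance $\tau_r$ is small enough to locate the optimal prices. After that it decays slowly, so that both the tolerances and the sampling costs are summable.

> **Algorithm 2: InwardSearch**
>
> Start with $I_1=I_2=[\underline p,\overline p]$. In round $r=0,1,2,\dots$:
>
> 1. Let $g_r$ be the element of $\{y_2-y_1:y_i\in I_i\}$ closest to zero. Let $x_i^-<x_i^0<x_i^+$ be the quartile points of $I_i$.
> 2. Test each of these six points for $n_r$ periods. To test $x\in I_1$, offer $(x,x+\lambda g_r)$. To test $x\in I_2$, offer $(x-\lambda g_r,x)$. Let $\hat R_i(x)$ be the average revenue from the tested group.
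> 3. Group $i$ *votes down* if $\hat R_i(x_i^-)>\hat R_i(x_i^0)+\tau_r$. Failing that, it *votes up* if $\hat R_i(x_i^+)>\hat R_i(x_i^0)+\tau_r$. Otherwise it *abstains*.
> 4. Update the intervals.
>    - *If the groups share an interval and cast opposite votes,* split it. The down-voter becomes the *low* group and keeps the lower half. The other becomes the *high* group and keeps the upper half.
>    - *If they share an interval and do not cast opposite votes,* both drop the top quarter when either votes down. Otherwise both drop the bottom quarter.
>    - *If they split in an earlier round,* the low group drops its top quarter when it votes down, and its bottom quarter otherwise. The high group drops its bottom quarter when it votes up, and its top quarter otherwise.

All offered prices lie in the convex hull of $I_1\cup I_2$, so they are feasible.

**Theorem 1.** *InwardSearch has the following properties.*

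*(a) With probability at least $1-e^{-L}$, we have $|g_r|\le|\Delta|$ for all $r$. In that event every offered pair is fair.*

*(b) For every $n$, the regret of the first $n$ periods is $O\big(n(\eta+\epsilon^2)+L\epsilon^{-3}\big)$.*

*(c) Round $r_0$ starts after a deterministic number $O(L\epsilon^{-4})$ of periods, and $\mathbb E|g_{r_0}-\Delta|=O(\epsilon)$.*

**The FixedGapSearch subroutine.** Index the pairs with $p_2-p_1=\xi$ by their higher price $x\in X=[\underline p+|\xi|,\overline p]$. Let $F(x)\in[0,1]$ be the pair's expected total revenue divided by $2B$. To *play* $x$, the seller offers that pair and draws a Bernoulli variable $Y$ whose mean is the realized revenue divided by $2B$. Given the past, $Y$ is Bernoulli with mean $F(x)$.

We use the guarantee of Audibert and Bubeck (2009) that, on $k$ stochastic arms with rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{kn}$ in $n$ plays. Set
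$$m=\lceil T^{1/5}\rceil,\quad \gamma=\frac{4K^3W}{m^2},\quad \bar\theta=\max\Big\{\gamma,\sqrt{m/T}\Big\},\quad S=\max\{0,\lfloor\log_2(1/\bar\theta)\rfloor\}.$$
Cover $X$ by the cells
$$J_j=\big[\overline p-|X|j^2/m^2,\ \overline p-|X|(j-1)^2/m^2\big],\qquad j=1,\dots,m.$$
The cells are shorter near $\overline p$, where demand may vanish.

> **Algorithm 3: FixedGapSearch**
>
> Start with $A_j=J_j$ and any $z_0\in X$. In phase $s=1,\dots,S$, with $\theta_s=2^{-s}$ and $N_s=4^s(S-s+2)$:
>
> 1. Play $z_{s-1}$ for $N_s$ periods, and let $v$ be the average outcome.
> 2. Put 21 equally spaced checkpoints on each $A_j$, including its endpoints. Play each checkpoint $N_s$ times, but abandon it once the sum of $v-Y$ over its plays exceeds $4N_s\theta_s$.
> 3. In each cell, among the checkpoints not abandoned, mark those whose average is within $4\theta_s$ of the best. Take the convex hull of the marks, widen it by the checkpoint spacing on both sides, and intersect it with $J_j$. This is the new $A_j$. If there are no marks, keep $A_j$.
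> 4. Run MOSS for $m4^s$ periods on $z_{s-1}$ and all $21m$ checkpoints of Step 2. Let $z_s$ be the arm played in a uniformly random one of these periods.
>
> Afterwards, play $z_S$.

**Theorem 2.** *For any $|\xi|\le W$, the expected shortfall of FixedGapSearch relative to $\Psi(\xi)$, summed over at most $T$ periods, is $O(T^{3/5})$.*

These two guarantees give our main upper bound.

**Theorem 3.** *Under Assumption 1, for all $T\ge1$, $\lambda\in[0,1]$ and $\delta\in[0,0.1]$, Algorithm 1 is $\delta$-fair and satisfies $\mathrm{Reg}_T=O(\Phi(T,\lambda,\delta))$.*

## 5. Lower Bound

**Theorem 4.** *Let $[\underline p,\overline p]=[1,2]$, $c=0$, $K\ge16$ and $C\le1/2$. There is a universal $c_0>0$ such that, for all $T\ge1$, $\lambda\in[0,1]$ and $\delta\in[0,0.1]$, every $\delta$-fair policy has $\mathrm{Reg}_T\ge c_0\Phi(T,\lambda,\delta)$ on some instance satisfying Assumption 1.*

**Construction of the hard instances.** All demands are independent Bernoulli variables, so an instance is specified by its two revenue functions. Put $\kappa=1/25$. Call $f:[1,2]\to\mathbb R$ a *perturbation* if it is continuous and piecewise $C^2$, satisfies $|f|,|f'|,|f''|\le\kappa$ on each piece, and has only downward jumps in $f'$. For $q\in[3/2,3]$, define
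$$R_{q,f}(p)=\tfrac18\big(p(2q-p)+f(p)\big).$$

**Lemma 1.** *Every $R_{q,f}$ satisfies Assumption 1 with $K=16$ and $C=1/2$. So does $\frac18(3-\lambda-p)^2$ for $\lambda\in[0,1/2]$. At price $p$, the Kullback–Leibler (KL) divergence between the demands of $R_{q,f}$ and $R_{q,\tilde f}$ is at most $(f(p)-\tilde f(p))^2$.*

Fix $w\in(0,1/50]$, write $x=p-3/2$, and set
$$f=-\kappa(x-w)^+,\qquad \psi=\int_0^{(w-x)^+}(2w-\kappa u)^+\,du.$$
Our two instances are
$$\mathcal I=(R_{3/2,f},\,R_{3,0}),\qquad \mathcal I'=(R_{3/2,f-\psi},\,R_{3,0}).$$
The optimal gap is $1/2$ in $\mathcal I$ and $1/2-w$ in $\mathcal I'$. Let $k(p)$ be the KL divergence of the first group's demand at price $p$ under $\mathcal I$ from that under $\mathcal I'$.

**The price of obeying the tighter constraint.** A seller who faces $\mathcal I$ but has not ruled out $\mathcal I'$ pays both for caution and for information.

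**Lemma 2.** *Both $f$ and $f-\psi$ are perturbations. Every pair $(p_1,p_2)$ that is fair for $\mathcal I'$ has one-period regret at least $\max\{a,b\,k(p_1)\}$ in $\mathcal I$, where*
$$a=\frac{\lambda^2w^2+\min\{\lambda w,\eta\}}{800},\qquad b=\frac{\eta+w}{160000\,w^4}.$$

**The necessity of paying one of the two prices.**

**Lemma 3.** *Let $\mathcal I,\mathcal I'$ be any two Bernoulli instances that differ only in the first group, with $k$ bounded. Suppose every pair that is fair for $\mathcal I'$ has regret at least $\max\{a,b\,k(p_1)\}$ in $\mathcal I$, for some $a,b\ge0$. Then every $\delta$-fair policy has $\mathrm{Reg}_T\ge\min\{aT/2,\ bL/6\}$ in $\mathcal I$.*

**The price of a flat total revenue.** Lemmas 2 and 3 give nothing at $\lambda=0$. For small $\lambda$ we use two revenue functions whose sum is constant along the boundary of the constraint.

**Lemma 4.** *In the setting of Theorem 4, if $\lambda\le1/2$, every $\delta$-fair policy has $\mathrm{Reg}_T=\Omega(T^{3/5})$ on some instance.*

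## 6. Discussion on the Causes of the Three Terms

This section gives intuition only. Locating an optimal price to accuracy $\epsilon$ takes about $L\epsilon^{-4}$ tests.

**The role of the relative constraint.** While one group is tested near its optimal price, the other is held about $\eta+\epsilon$ away from its own. Afterwards, the seller gives up $\lambda\epsilon$ of the permitted gap. For $\epsilon\le\eta$, balancing $\eta L\epsilon^{-4}$ against $\lambda\epsilon T$ gives $(\lambda T)^{4/5}(\eta L)^{1/5}$.

**The endpoint $\lambda=1$.** A test now costs about $\epsilon$. Revenue need only be learned to accuracy $\epsilon^2$, because a steep drop in revenue is easy to locate. Balancing $L\epsilon^{-3}$ against $T\epsilon^2$ gives $T^{3/5}L^{2/5}$.

**The endpoint $\lambda=0$.** Each revenue is concave in its own demand, but their sum need not be unimodal in price. A peak of height $h^2$ can hide in any of $1/h$ cells, which leads to $T^{3/5}$.

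## 7. Extension to Smooth Revenues

The instances of Lemma 2 have a kink and a boundary optimum with nonzero slope. Assumption 1 allows both. Excluding them changes the rate near $\lambda=1$.

**Assumption 2.** Each $R_i$ has an $M$-Lipschitz derivative, and $R_i'(p_i^\sharp)=0$.

**Theorem 5.** *Under Assumptions 1 and 2, for all $T\ge1$, $\lambda\in[1/2,1]$ and $\delta\in[0,0.1]$, some $\delta$-fair policy has regret*
$$O\big(\sqrt{TL}+(1-\lambda)^{6/5}T^{4/5}L^{1/5}\big),$$
*with a constant that also depends on $M$. In the setting of Theorem 4 with $M\ge1$, this order is minimax optimal.*

## 8. Conclusion and Future Directions

Formula (2) gives the minimax regret under relative price fairness for every horizon, every fairness level and every violation probability up to $0.1$. We have not optimized the dependence on $K$ and $C$. It would also be useful to find the corresponding rates for many groups and for the soft constraints of CLZZ.

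# Supplementary Materials

## EC.1. Proofs Omitted in Section 4

### EC.1.1. Properties of the Revenue Functions

A function $F$ has *defect at most $\gamma$* on an interval if
$$sF(x)+(1-s)F(z)-F(sx+(1-s)z)\le\gamma$$
for all $x,z$ in the interval and all $s\in[0,1]$.

**Lemma EC.1.** *Let $R=R_i$, $d=d_i$ and $p^\sharp=p_i^\sharp$.*

*(a) $R$ is $H$-Lipschitz, strictly increasing below $p^\sharp$ and strictly decreasing above it. Moreover, $R(p^\sharp)-R(p)\ge\mu(p-p^\sharp)^2$.*

*(b) If $y$ lies strictly between $x$ and $z$, and $|x-y|\le2|y-z|$, then*
$$R(x)-R(y)\le2K^2\big(R(y)-R(z)-\mu(y-z)^2\big)^+.$$

*(c) For $\underline p\le a<b\le\overline p$, the defect of $R$ on $[a,b]$ is at most $BK^3(b-a)^2/(\overline p-a)$.*

*(d) $\Psi$ is $H$-Lipschitz, and $\mathrm{OPT}=\Psi(\lambda\Delta)$.*

*Proof.* (a) The Lipschitz bound follows from $0\le d\le1$ and $0\le p-c\le B$. Strict unimodality holds because $\tilde R$ is strictly concave and $d$ is strictly monotone. For the last claim, apply Assumption 1(b) to $d(p)$ and $d(p^\sharp)$, and bound the left side by $R(p^\sharp)$. Rearranging, dividing by $s$ and letting $s\to0$ gives
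$$R(p^\sharp)-R(p)\ge\tfrac C2(d(p)-d(p^\sharp))^2\ge\mu(p-p^\sharp)^2.$$

(b) Put $u=|d(x)-d(y)|$ and $v=|d(y)-d(z)|$. Then $(u+v)d(y)=v\,d(x)+u\,d(z)$, so
$$(u+v)R(y)\ge vR(x)+uR(z)+\tfrac C2uv(u+v). \tag{3}$$
Hence $R(x)-R(y)\le\frac uv\big(R(y)-R(z)-\frac C2v^2\big)$. Now use $u/v\le2K^2$ and $v\ge|y-z|/K$.

(c) Let $a\le x<z\le b$ and $y=sx+(1-s)z$ with $0<s<1$. Define $u,v$ as in (b), so that (3) holds. Drop its last term and subtract $(y-c)$ times the identity preceding it. This gives $0\ge v(x-y)d(x)+u(z-y)d(z)$, that is, $su\,d(z)\le(1-s)v\,d(x)$. Since $d(x)\ge(\overline p-x)/K$,
$$
\begin{aligned}
sd(x)+(1-s)d(z)-d(y)&=su-(1-s)v\le su\Big(1-\frac{d(z)}{d(x)}\Big)\\
&\le\frac{(d(x)-d(z))^2}{d(x)}\le\frac{K^3(b-x)^2}{\overline p-x}\le\frac{K^3(b-a)^2}{\overline p-a}.
\end{aligned}
$$
Finally, $sR(x)+(1-s)R(z)-R(y)$ equals $(y-c)$ times the left side, plus the nonpositive term $s(1-s)(z-x)(d(z)-d(x))$.

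(d) A feasible pair with difference $\xi$ can be turned into one with difference $\xi'$ by moving its prices a total distance $|\xi-\xi'|$. This proves the Lipschitz bound.

The identity is due to CLZZ, and we include a short argument. Move any fair pair along the segment toward $(p_1^\sharp,p_2^\sharp)$. By (a), neither revenue decreases. The price difference starts in $[-\lambda|\Delta|,\lambda|\Delta|]$ and ends at $\Delta$, so it passes through $\lambda\Delta$. Thus $\mathrm{OPT}\le\Psi(\lambda\Delta)$. The reverse inequality holds because every pair with difference $\lambda\Delta$ is fair. $\square$

### EC.1.2. Proof of Theorem 1 for InwardSearch

**Step I: estimation errors.** Let $Z_r$ be twice the largest of the six errors $|\hat R_i(x)-R_i(x)|$ in round $r$. Set $Z_r=0$ if the round is not completed. By the Azuma–Hoeffding inequality,
$$\Pr[Z_r>t\tau_r]\le12e^{-\ell_rt^2}\qquad(t>0).$$
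The event $\mathcal G=\{Z_r\le\tau_r\text{ for all }r\}$ therefore fails with probability at most
$$12e^{-L-4}\sum_{j\in\mathbb Z}e^{-|j|}\le e^{-L}.$$
Integrating the tail over $t\ge1$ also gives $\mathbb E(Z_r-\tau_r)^+\le\tau_re^{-|r-r_0|}$. Define
$$V=2K^2\Big(\sum_{r\ge0}(Z_r-\tau_r)^++2\sum_{r>r_0}\tau_r\Big).$$
We have $\tau_{r_0-j}=(16/9)^j\tau_{r_0}$ with $16/9<e$, and $\tau_r$ decays geometrically after $r_0$. Hence
$$\mathbb EV=O(\tau_{r_0})=O(\epsilon^2). \tag{4}$$

**Step II: fairness.** Suppose $\mathcal G$ holds. A down vote implies $R_i(x_i^-)>R_i(x_i^0)$, so $p_i^\sharp<x_i^0$ by Lemma EC.1(a). Likewise, an up vote implies $p_i^\sharp>x_i^0$.

Before the split, $g_r=0$. At the split, the low group's upper endpoint is set to $x_i^0$ after a down vote. Later it changes only to $x_i^+$, again after a down vote. The high group is symmetric. Thus, at all times after the split,
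$$p^\sharp_{\rm low}\le\max I_{\rm low}\le\min I_{\rm high}\le p^\sharp_{\rm high}.$$
This proves (a).

**Step III: the value lost by cutting.** We claim that on every sample path, in every round,
$$R_i(p_i^\sharp)-\max_{I_i}R_i\le V. \tag{5}$$
In round $r$, the intervals have length $w_r$ if they have not yet split, and $\frac23w_r$ otherwise. Adjacent quartile points are therefore at least $w_r/6$ apart.

A group loses the top of its interval only if it votes down or abstains. It loses the bottom only if it votes up or abstains. Choose $(y,z)$ as follows.

| Part removed | Vote | $(y,z)$ |
|---|---|---|
| top quarter or half | down | $(x_i^0,x_i^-)$ |
| top quarter | abstain | $(x_i^+,x_i^0)$ |
| bottom quarter or half | up | $(x_i^0,x_i^+)$ |
| bottom quarter | abstain | $(x_i^-,x_i^0)$ |

In each case $y$ is retained and $\hat R_i(y)-\hat R_i(z)\le\tau_r$. Lemma EC.1(b) applies to every removed point $x$. So the cut lowers $\max_{I_i}R_i$ by at most
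$$2K^2\big(\tau_r+Z_r-\mu w_r^2/36\big)^+.$$
For $r\le r_0$, this equals $2K^2(Z_r-\tau_r)^+$. For $r>r_0$, it is at most $2K^2((Z_r-\tau_r)^++2\tau_r)$. Summing over rounds proves (5).

**Step IV: regret and accuracy.** In round $r$, let $y_i$ maximize $R_i$ on $I_i$. By (5) and Lemma EC.1(a),
$$|y_i-p_i^\sharp|\le\sqrt{V/\mu}. \tag{6}$$
The set $I_2-I_1$ is an interval of length at most $2w_r$ that contains $g_r$. When $x\in I_1$ is tested, it follows that
$$|x-y_1|\le w_r,\qquad |x+\lambda g_r-y_2|\le2w_r+\eta W. \tag{7}$$
Tests of group 2 are symmetric. Since $\mathrm{OPT}\le R_1(p_1^\sharp)+R_2(p_2^\sharp)$, a period of round $r$ has regret at most $2V+H(3w_r+\eta W)$.

For $j\ge0$ we have $w_{r_0\pm j}=O(\epsilon\rho^{\pm j})$ and
$$n_{r_0-j}=O\big((L+j)\epsilon^{-4}\rho^{4j}\big),\qquad n_{r_0+j}=O\big((L+j)\epsilon^{-4}\rho^{-j/2}\big).$$
As $L\ge1$, these give
$$\sum_{r<r_0}n_r=O(L\epsilon^{-4}),\qquad\sum_{r\ge0}n_rw_r=O(L\epsilon^{-3}),\qquad\sum_{r\ge0}n_rw_r^2=O(L\epsilon^{-2}). \tag{8}$$
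The second bound and (4) prove (b). The first bound gives the duration in (c). Finally, $y_2-y_1\in I_2-I_1$, so (6) yields
$$|g_{r_0}-\Delta|\le2w_{r_0}+2\sqrt{V/\mu}.$$
By (4) and Jensen's inequality, the right side has mean $O(\epsilon)$. $\square$

### EC.1.3. Proof of Theorem 2 for FixedGapSearch

If $X$ is a single point, there is nothing to prove. Otherwise let $F^*=\max_XF$. Each period's shortfall $F^*-F(x)$ is nonnegative, so it suffices to bound the total as if all phases were completed and followed by $T$ plays of $z_S$.

**Step I: near-concavity.** For the cell $J_j=[a,b]$,
$$\frac{(b-a)^2}{\overline p-a}=\frac{|X|(2j-1)^2}{j^2m^2}\le\frac{4W}{m^2}.$$
Shifting the cell down by $|\xi|$ can only reduce this ratio. By Lemma EC.1(c), $F$ has defect at most $\gamma$ on each cell.

Fix a cell $J$ containing a maximizer of $F$, and let $G$ be the least concave majorant of $F$ on $J$. In one dimension, $G$ is obtained by maximizing over two-point convex combinations. Hence $F\le G\le F+\gamma$ and $\max G=F^*$. The sets
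$$\Lambda(\theta)=\{x\in J:G(x)\ge F^*-\theta\}$$
are closed intervals, and $\Lambda(1)=J$. For $\alpha\ge1$, contraction by $1/\alpha$ toward a maximizer maps $\Lambda(\alpha\theta)$ into $\Lambda(\theta)$. Thus
$$|\Lambda(\alpha\theta)|\le\alpha|\Lambda(\theta)|. \tag{9}$$

**Step II: tracking the level sets.** Consider the run of $z_{s-1}$ and the 21 runs in cell $J$ during phase $s$. Call the phase *good* if, in each of these runs, every partial sum of $Y-F(x)$ has absolute value at most $N_s\theta_s$. By Hoeffding's maximal inequality, phase $s$ is bad with probability at most
$$44e^{-2(S-s+2)}\le4^{-(S-s)}.$$

Let $A^{(s)}$ be the active interval of $J$ after phase $s$, and put $\theta_0=1$. We claim that, if phases $1,\dots,s$ are good,
$$\Lambda(\theta_s)\subseteq A^{(s)}\quad\text{and}\quad|A^{(s)}|\le10|\Lambda(\theta_s)|. \tag{10}$$
This holds for $s=0$. Assume it for $s-1$. By (9), the spacing in phase $s$ satisfies $h=|A^{(s-1)}|/20\le|\Lambda(\theta_s)|$. So every point of $\Lambda(\theta_s)$ is within $h$ of a checkpoint in $\Lambda(\theta_s)$. Because $\gamma\le\theta_s$, each such checkpoint $x$ satisfies
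$$F(x)\ge F^*-2\theta_s. \tag{11}$$

Now suppose phase $s$ is also good, so that $v\le F^*+\theta_s$. For a checkpoint in $\Lambda(\theta_s)$, the partial sums of $v-Y$ are at most $3N_s\theta_s+N_s\theta_s$. It is therefore not abandoned, and its average is at least $F^*-3\theta_s$. Every completed run in $J$ has average at most $F^*+\theta_s$, so the checkpoint is marked. This proves the inclusion in (10).

Conversely, a marked checkpoint has average at least $F^*-7\theta_s$, so it lies in $\Lambda(8\theta_s)$. By (9), $|A^{(s)}|\le8|\Lambda(\theta_s)|+2h\le10|\Lambda(\theta_s)|$. This completes the induction.

**Step III: the quality of $z_s$.** Let $e_s=F^*-F(z_s)$. Let $\zeta_s\ge0$ be the amount by which $F(z_s)$ falls short of the best arm given to MOSS in phase $s$. There are at most $22m$ arms. So, given the history before that run, $\zeta_s$ has mean at most $49\sqrt{22}\,\theta_s$.

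Since $z_{s-1}$ is an arm, we always have $e_s\le e_{s-1}+\zeta_s$. If phases $1,\dots,s-1$ are good, (11) gives $e_s\le2\theta_s+\zeta_s$. Let $\nu$ be the smaller of $s$ and the index of the first bad phase. Then
$$e_s\le2\theta_\nu+\sum_{j=\nu}^s\zeta_j.$$
The event $\{\nu=j\}$ is determined before the MOSS run of phase $j$. Therefore
$$\mathbb Ee_s=O\Big(\sum_{j\le s}\Pr[\nu=j]\,\theta_j\Big)=O\Big(\theta_s+\sum_{j<s}4^{-(S-j)}2^{-j}\Big)=O(\theta_s).$$
Also $e_0\le\theta_0$.

**Step IV: the total shortfall.** In phase $s$, the expected cost of Step 1 is $N_s\mathbb Ee_{s-1}=O(N_s\theta_s)$. That of Step 4 is $m4^s\mathbb Ee_s=O(m2^s)$.

Each run in Step 2 ends with $\sum(v-Y)\le4N_s\theta_s+1$. By optional stopping, its expected cost is
$$\mathbb E\sum(F^*-Y)\le4N_s\theta_s+1+N_s\mathbb E(F^*-v)^+=O(N_s\theta_s).$$
Here we used $\mathbb E(F^*-v)^+\le\mathbb Ee_{s-1}+N_s^{-1/2}$.

So phase $s$ costs $O(m2^s(S-s+2))$, and all phases together cost $O(m/\bar\theta)=O(\sqrt{mT})$. The final plays cost $T\,\mathbb Ee_S=O(T\bar\theta)$, since $\theta_S\le2\bar\theta$. The total is $O(\sqrt{mT}+\gamma T)=O(T^{3/5})$. Multiplying by $2B$ converts it to revenue. $\square$

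### EC.1.4. Proof of Theorem 3

The minimum in (2) equals its second entry when $L\le\lambda\eta^4T$, and its first entry when $L\ge\lambda\eta^4T$. We follow the three cases of Algorithm 1. In the first two, $L=\ln(1/\delta)$, so Theorem 1(a) gives $\delta$-fairness. In the third, the two prices are always equal.

*Case 1.* Here $\epsilon\le\eta$. By Theorem 1(b) and (c), InwardSearch costs $O(\eta L\epsilon^{-4})$. By Lemma EC.1(d),
$$\mathbb E|\mathrm{OPT}-\Psi(\lambda g_{r_0})|\le H\lambda\,\mathbb E|\Delta-g_{r_0}|=O(\lambda\epsilon).$$
Apply Theorem 2 conditionally on the first stage. The total regret is
$$O\big(\eta L\epsilon^{-4}+\lambda\epsilon T+T^{3/5}\big)=O\big((\lambda T)^{4/5}(\eta L)^{1/5}+T^{3/5}\big)=O(\Phi).$$

*Case 2.* Theorem 1(b) gives regret $O(\eta T+T^{3/5}L^{2/5})$. This is $O(\Phi)$ because $\lambda>1/2$ and $L\ge\lambda\eta^4T$.

*Case 3.* Lemma EC.1(d) and Theorem 2 give regret $O(\lambda T+T^{3/5})$. If $\ln(1/\delta)>T$, the second term of $\Phi$ equals $\lambda T$. Otherwise $\lambda\le1/2$, and the third term equals $\lambda\eta T\ge\lambda T/2$. $\square$

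## EC.2. Proofs Omitted in Section 5

### EC.2.1. Proof of Lemma 1

Suppose $d:[1,2]\to[0,1]$ is continuous and piecewise $C^2$, that $d'$ jumps only downward, and that on each piece
$$-1\le d'\le-\tfrac1{16},\qquad d\,d''\le\tfrac32(d')^2. \tag{12}$$
The marginal revenue $\tilde R'(d(p))=p+d(p)/d'(p)$ then has derivative $2-d\,d''/(d')^2\ge1/2$ in $p$, and it jumps only upward. Since $|d'|\le1$, $\tilde R'$ decreases in demand at rate at least $1/2$. So Assumption 1 holds with $K=16$ and $C=1/2$.

For $R_{q,f}$ we have $8d=2q-p+f/p$, with
$$|f/p|\le\kappa,\qquad|(f/p)'|\le2\kappa,\qquad|(f/p)''|\le5\kappa.$$
Thus $d\in[0.12,0.63]$ and $-8d'\in[1-2\kappa,1+2\kappa]$. Condition (12) follows from $5\kappa(5+\kappa)\le\frac32(1-2\kappa)^2$.

For $d=u^2/(8p)$ with $u=3-\lambda-p\in[1/2,2]$, we have $d\le1/2$ and $-8d'=2u/p+u^2/p^2\in[1/2,8]$. Also $-d'/d=2/u+1/p\ge2/p$, so
$$d''/d=(d'/d)^2-2/u^2+1/p^2\le\tfrac54(d'/d)^2.$$

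Finally, the KL divergence between Bernoulli variables with means $d,\tilde d\in[0.12,0.63]$ is at most $(d-\tilde d)^2/(\tilde d(1-\tilde d))\le10(d-\tilde d)^2$. Here $|d-\tilde d|\le|f-\tilde f|/8$. $\square$

### EC.2.2. Proof of Lemma 2

The definition of $\psi$ gives
$$0\le\psi\le\min\{50w^2,\ 2w(w-x)^+\}. \tag{13}$$
For $x<w$, the derivative of $f-\psi$ is $(2w-\kappa(w-x))^+\in[0,\kappa]$, and its second derivative is $0$ or $\kappa$. At $x=w$, the derivative jumps down to $-\kappa$. So $f-\psi$ is a perturbation, and clearly so is $f$.

The function $R_{3,0}$ is increasing, so $p_2^\sharp=2$. In $\mathcal I$, the first revenue is maximized at $x=0$. In $\mathcal I'$, its derivative is at least $(2-\kappa)(w-x)/8>0$ for $x<w$ and is negative for $x>w$. It is therefore maximized at $x=w$.

Describe a pair by $x=p_1-3/2$ and $y=2-p_2\ge0$. In $\mathcal I$, its loss relative to the unconstrained optimum is
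$$\tfrac18\big(\phi(x)+2y+y^2\big),\qquad\text{where }\phi(x)=x^2+\kappa(x-w)^+.$$
Put $x_0=\eta/2$ and $x_1=\eta/2+\lambda w\le1/2$. The pair $(x,y)=(x_0,0)$ is fair for $\mathcal I$. A pair that is fair for $\mathcal I'$ satisfies $x+y\ge x_1$, so $y\ge(x_1-x)^+$.

The function $\phi$ has slope at most $3/2$ on $[-1/2,1/2]$ and increases on $[0,1/2]$. Hence $\phi(x)\ge\phi(x_1)-\frac32(x_1-x)^+$. The pair's regret in $\mathcal I$ is therefore at least
$$\tfrac18\big(\phi(x_1)-\phi(x_0)\big)+\tfrac1{16}(x_1-x)^+. \tag{14}$$
Since $x_1-w=\eta(1/2-w)\ge\eta/4$,
$$\phi(x_1)-\phi(x_0)\ge\lambda^2w^2+\kappa\min\{\lambda w,\eta/4\}.$$
So the first term of (14) is at least $a$.

If $x\ge w$, then $k(p_1)=0$. If $x<w$, Lemma 1 and (13) give $k(p_1)\le\min\{2500w^4,\ 100w^3(w-x)\}$. Consequently,
$$x_1-x\ge\frac\eta4+(w-x)\ge\frac{\eta+w}{10^4w^4}\,k(p_1).$$
So the second term of (14) is at least $b\,k(p_1)$. $\square$

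### EC.2.3. Proof of Lemma 3

Let $\sigma$ be the first period whose pair is unfair for $\mathcal I'$, with $\sigma=T+1$ if there is none. Let $P$ and $P'$ be the probabilities of $\{\sigma\le T\}$ under $\mathcal I$ and $\mathcal I'$. Then $P'\le\delta$. If $P\le1/2$, the regret in $\mathcal I$ is at least $aT/2$.

Suppose $P>1/2$. Stop the history after the prices of period $\sigma$ are chosen and before its demands are observed. The chain rule and the data-processing inequality give
$$\mathbb E_{\mathcal I}\sum_{t<\sigma}k(p_1^{(t)})\ge D_{\rm KL}\big(\mathrm{Ber}(P)\,\|\,\mathrm{Ber}(P')\big)\ge\tfrac12\ln\tfrac1\delta-\ln2\ge\tfrac16\ln\tfrac1\delta.$$
The last step uses $\delta\le0.1$. (If $\delta=0$, this case cannot occur, because the left side is finite.) Each period $t<\sigma$ costs at least $b\,k(p_1^{(t)})$, so the regret is at least $bL/6$. $\square$

### EC.2.4. Proof of Lemma 4

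Let $m=\lceil20T^{1/5}\rceil$, and cut $[3/2,2]$ into $m$ cells of length $h=1/(2m)$. On cell $j$, with relative coordinate $u\in[0,1]$, set $f_j=\frac\kappa2h^2u^2(1-u)^2$. Set $f_j=0$ elsewhere, and let $f_0=0$. Each $f_j$ is a perturbation, and for $j\ge1$ its maximum is $h^2/800$.

Instance $j$ has $R_1(p)=\frac18(3-\lambda-p)^2$ and $R_2=R_{3,f_j}$. In every instance $p_1^\sharp=1$ and $p_2^\sharp=2$. A fair pair has $0<3-\lambda-p_1\le3-p_2$, so
$$R_1(p_1)+R_2(p_2)\le\tfrac18\big(9+f_j(p_2)\big).$$
Equality holds at $p_1=p_2-\lambda$, which is feasible for $p_2\ge3/2$. Thus, in instance $j\ge1$, a fair pair with $p_2$ outside the interior of cell $j$ has regret at least $h^2/6400$.

Let $T_j$ count the periods with $p_2$ in that interior. Choose $j$ with $\mathbb E_0T_j\le T/m$. Markov's inequality gives $\Pr_0[T_j>T/2]\le0.1$. By Lemma 1, the KL divergence of the history under instance $0$ from that under instance $j$ is at most $Th^4/m\le0.02$. Pinsker's inequality then gives $\Pr_j[T_j>T/2]\le0.2$.

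With probability at least $0.7$ in instance $j$, all pairs are fair and $T_j\le T/2$. The regret is therefore at least $0.35\,Th^2/6400=\Omega(T^{3/5})$. $\square$

### EC.2.5. Proof of Theorem 4

By Lemmas 1–3, for every $w\in(0,1/50]$ the worst-case regret is
$$\Omega\Big(\min\Big\{T\big(\lambda^2w^2+\min\{\lambda w,\eta\}\big),\ \frac{L(\eta+w)}{w^4}\Big\}\Big). \tag{15}$$
It suffices to obtain each term of $\Phi$ separately.

The third term vanishes when $\lambda\in\{0,1\}$. Otherwise take
$$w=\tfrac1{50}\min\big\{\eta,\ (\eta L/(\lambda T))^{1/5}\big\}.$$
Then $\lambda w\le\eta$ and $\eta L/w^4\ge\lambda Tw$, so (15) is $\Omega(\lambda Tw)$. The third term is exactly $50\lambda Tw$.

If $\lambda\ge1/2$, take $w=\frac1{50}(L/T)^{1/5}$. Then (15) is $\Omega(T^{3/5}L^{2/5})$, which covers the first two terms.

If $\lambda<1/2$, Lemma 4 gives the first term. Since $L\le T$, the second term is at most $\min\{\lambda T,(\lambda T)^{4/5}L^{1/5}\}$. This is at most twice the third term. $\square$

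## EC.3. Proof of Theorem 5

**Upper bound.** If $\ln(1/\delta)>T$, the claimed bound is of order $T$, and equal prices suffice. So assume $L=\ln(1/\delta)$.

Assumption 2 gives $R_i(p_i^\sharp)-R_i(p)\le\frac M2(p-p_i^\sharp)^2$. By (6) and (7), a period of round $r$ in InwardSearch now costs $O(w_r^2+\eta^2+V)$. By (4) and (8), its first $n$ periods cost
$$O\big(n(\eta^2+\epsilon^2)+L\epsilon^{-2}\big).$$
If $L\ge\eta^4T$, run it throughout with $\epsilon=(L/T)^{1/4}$. The regret is $O(\sqrt{TL})$.

Otherwise take $\epsilon=(\eta L/T)^{1/5}\le\eta$ and stop at the start of round $r_0$. The cost so far is $O(\eta^2L\epsilon^{-4})=O(\eta\epsilon T)$. Write $g=g_{r_0}$ and choose $a_i\in I_i$ with $a_2-a_1=g$. Consider the feasible pairs
$$Q(t)=\big(a_1+t\eta g,\ a_2-(1-t)\eta g\big),\qquad t\in[0,1].$$
Their difference is $\lambda g$, so they are fair on the event of Theorem 1(a).

By Lemma EC.1(d), some optimal fair pair has difference $\lambda\Delta$. Its prices lie between $p_1^\sharp$ and $p_2^\sharp$, since otherwise a translation would improve both revenues. It therefore equals $(p_1^\sharp+t^*\eta\Delta,\ p_2^\sharp-(1-t^*)\eta\Delta)$ for some $t^*\in[0,1]$, and $|R_i'|\le M\eta W$ there.

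Each price of $Q(t^*)$ is within $U=\max_i|a_i-p_i^\sharp|$ of the corresponding optimal price. By (4) and (6), $\mathbb EU^2=O(\epsilon^2)$. So the one-period regret of $Q(t^*)$ is $O(\eta U+U^2)$, which has mean $O(\eta\epsilon)$.

As a function of $t$, the revenue of $Q(t)$ has an $O(\eta^2)$-Lipschitz derivative. Its maximizer is an endpoint or a stationary point, so the grid $\{0,1/m,\dots,1\}$ loses $O(\eta^2/m^2)$. Run MOSS on this grid with $m=\lceil(\eta^4T)^{1/5}\rceil$, using Bernoulli outcomes as in Section 4. Since $\eta^4T>1$, this adds
$$O\big(\sqrt{mT}+T\eta^2/m^2\big)=O(\eta^{2/5}T^{3/5})=O(\eta^{6/5}T^{4/5}).$$
The total is $O(\eta^{6/5}T^{4/5}L^{1/5})$.

**Lower bound.** Fix $w\in(0,1/8]$, and again write $x=p_1-3/2$ and $y=2-p_2$. Let $\chi(u)=u(1-u^2)^2$ for $|u|\le1$, and $\chi(u)=0$ otherwise. Since $|\chi''|\le8$, the function $f=\frac{w^2}{200}\chi(x/w)$ is a continuously differentiable perturbation. The instances
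$$\mathcal I=(R_{3/2,0},\,R_{2,0}),\qquad\mathcal I'=(R_{3/2,f},\,R_{2,0})$$
satisfy both assumptions, with $p_2^\sharp=2$.

In $\mathcal I'$, the function $8R_1'$ equals $w/200$ at $x=0$ and has slope in $[-3,-1]$. Its zero lies in $[w/600,w/200]$. As $\lambda\ge1/2$, a pair that is fair for $\mathcal I'$ has $x+y\ge\eta/2+w/1200$.

In $\mathcal I$, the loss relative to the unconstrained optimum is $(x^2+y^2)/8$, and the pair $x=y=\eta/4$ is fair. So a pair that is fair for $\mathcal I'$ has regret in $\mathcal I$ at least
$$\tfrac1{16}\big((x+y)^2-\eta^2/4\big)+\tfrac1{16}(y-x)^2.$$
The first term is $\Omega(w(\eta+w))$.

By Lemma 1, $k(p_1)\le w^4$, and $k(p_1)=0$ unless $|x|\le w$. For $|x|\le w$, the regret is $\Omega((\eta+w)^2)$. This follows from the first term if $w>\eta/8$, and from $y-x\ge\eta/4$ otherwise. Lemma 3 now gives regret
$$\Omega\big(\min\{Tw(\eta+w),\ L(\eta+w)^2/w^4\}\big).$$
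Taking $w=\frac18(L/T)^{1/4}$ yields $\Omega(\sqrt{TL})$. For $\eta>0$, taking $w=\frac18(\eta L/T)^{1/5}$ yields $\Omega(\eta^{6/5}T^{4/5}L^{1/5})$. $\square$
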